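# LOWER BOUNDS FOR BARRIER METHODS ON RANDOM LINEAR PROGRAMS WITH SKEWED, HEAVY-TAILED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $c^Tx$ be minimized subject to $Ax\le e$, $x\ge0$. Here $c$ is uniform on $[-1,1]^p$, and the entries of the $n\times p$ matrix $A$ are independent samples from a fixed law of Pareto type with nonzero mean and tail index $1<\rho\le2$. For $p\le n^{1/2-\varepsilon}$ we prove that, with high probability, one particular halving of the barrier parameter takes at least $n^{-\varepsilon}\min(p,n^{1-1/\rho})$ iterations. This applies to any method whose path stays in the narrow neighbourhood of the central path, and to primal-dual Newton steps which begin the halving in that neighbourhood and stay in the wide one. For $\rho=2$ the worst case exponent $1/2$ is thus approached on random data.

For $\rho<5/4$ and $p=\lceil n^{1-1/\rho}\rceil$, a bound of the same order is proved for one minimization by the primal Newton method, started from the previous minimizer, with any line search. This covers the log barrier and the second minimization of Osborne's multiplier-weighted barrier. The simplex method solves these last problems in at most $p$ pivots.

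## 1. Introduction

A step of a barrier method costs much more than a step of an active set method, so the case for barrier methods depends on the number of steps growing slowly with the size of the problem. Osborne [10] examined this on random problems drawn from a shifted Pareto law of index 1.2. He remarked that this skewed law of infinite variance seemed to give harder problems than others, and that it lies outside the sign-invariant average case theory of the simplex method [1], [6]. His experiments left open how the number of Newton iterations grows with the dimensions. We show that for data of this kind it can grow almost as fast as the worst case theory allows.

Consider the problem
$$\min c^Tx;\qquad r=e-Ax\ge0,\quad x\ge0,\tag{LP}$$
where $A$ is $n\times p$ and $e$ is a vector of ones. All the $c_k$ and $a_{ik}$ are independent, and $c_k$ is uniform on $[-1,1]$. The $a_{ik}$ have a fixed law $F$ which is bounded below, has mean $m\ne0$, and for large $t$ has a density satisfying
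$$C^{-1}t^{-1-\rho}\le F'(t)\le Ct^{-1-\rho},\qquad1<\rho\le2.\tag{1.1}$$
The law used in [10] has $\rho=1.2$ and $m=-1$. An unshifted Pareto law makes LP a packing problem. Put
$$\beta=n^{1-1/\rho},\qquad\mu_*=1/(n|m|).$$
"With high probability" means with probability tending to one as $n\to\infty$.

A pair $(x,u)$ is strictly feasible if $x$, $r$, $u$ and $v=c+A^Tu$ are positive. Its barrier parameter is given by
$$(n+p)\mu=u^Tr+v^Tx=c^Tx+e^Tu.$$
Let $y$ list the $n+p$ ratios $u_ir_i/\mu$ and $v_kx_k/\mu$. The central path is $y=e$, and its narrow and wide neighbourhoods are
$$\mathcal N_2=\{\|y-e\|_2\le1/2\},\qquad\mathcal N^-(\omega)=\{y\ge e/\omega\}.$$
A *primal-dual Newton step* with centring parameter $\sigma\in[0,1]$ and length $\lambda\in(0,1]$ is defined by $\Delta r=-A\Delta x$, $\Delta v=A^T\Delta u$, and
$$u_i\Delta r_i+r_i\Delta u_i=\lambda(\sigma\mu-u_ir_i),\qquad v_k\Delta x_k+x_k\Delta v_k=\lambda(\sigma\mu-v_kx_k).\tag{1.2}$$
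The usual short step and long step algorithms [13], and the predictor-corrector algorithm of [8], consist of such steps.

**THEOREM 1.1.** *Fix $F$ and $\varepsilon>0$, let $p\le n^{1/2-\varepsilon}$, and put $N=n^{-\varepsilon}\min(p,\beta)$. There is $\eta>0$ such that, with $\omega=n^{\eta/4}$, the following hold with high probability.*

(a) *Every sequence of primal-dual Newton steps which starts in $\mathcal N_2$ with $\mu=\mu_*$, has its iterates in $\mathcal N^-(\omega)$, and reaches $\mu\le\mu_*/2$, has at least $N$ steps.*

(b) *Every polygonal path in $\mathcal N_2$ from $\mu\ge\mu_*$ to $\mu\le\mu_*/2$ has at least $N$ segments.*

REMARK 1.1. The parameters in (a) and the directions in (b) may be chosen with full knowledge of the data. Taking $\rho=2$ and $p=\lfloor n^{1/2-\varepsilon}\rfloor$ gives $N\sim n^{1/2-2\varepsilon}$. The short step algorithm halves $\mu$ in $O(\sqrt{n+p})$ steps on every problem [13]. Thus its exponent cannot be lowered even for independent coefficients drawn from one fixed law.

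The algorithms of [10] are primal. Write $r_j(x)$ for any of the $n+p$ slacks, including the $x_k$, and $a_j$ for the corresponding constraint normal. The standard algorithm minimizes
$$B(x,\mu)=c^Tx-\mu\sum_j\log r_j(x)$$
for a sequence of values of $\mu$ decreasing with ratio $\alpha$. The modified algorithm first finds the minimizer $x^1$ of $B(\cdot,\mu_1)$. It then weights the logarithms by the multiplier estimates and minimizes
$$M^2(x)=c^Tx-\mu_2\sum_j\frac{\mu_1\|a_j\|_2}{r_j(x^1)}\log r_j(x),\qquad\mu_2=\alpha\mu_1.$$

**THEOREM 1.2.** *Fix $F$ with $\rho<5/4$, $\alpha\in(0,1)$ and $\varepsilon>0$, and let $p=\lceil\beta\rceil$. With high probability the following holds for every $\mu_1\in[\alpha\mu_*,\mu_*]$. Apply Newton's method from $x^1$ to either $B(\cdot,\mu_2)$ or $M^2$, with any positive step lengths which keep the iterates strictly feasible. Then each of the first $n^{-\varepsilon}p$ step lengths is at most $n^{\varepsilon}/p$.*

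REMARK 1.2. Exact line searches are included. For small $\varepsilon$ the unit step is infeasible throughout these iterations, and the stopping test of [10], which requires a step length between 0.8 and 1.2, cannot be met. Every run of the standard algorithm which starts above $\mu_*$ and drives $\mu$ to zero contains such a minimization.

Earlier work on random problems points the other way. Upper bounds are proved in [3] and [14], and the average curvature of the central path under sign changes is bounded in [4]. A heuristic argument in [8] suggests $O(n^{1/4})$ steps per halving in the narrow neighbourhood and $O(\log n)$ in the wide one. By Theorem 1.1, neither estimate holds for all laws with independent entries.

The known lower bounds use specially constructed problems. Todd and Ye [11] obtained order $n^{1/3}$ for a class of long step primal-dual methods. Exponents approaching $1/2$ are obtained for methods following the path closely in [5] and [9], by adding many redundant constraints to a Klee–Minty cube. The examples in [2] have coefficients of exponential length. Our proofs exploit the same effect as [5]: redundant constraints press the path against the boundary. The behaviour of Newton directions near the boundary was studied in [7].

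The mechanism can be described briefly. The largest entry of each column cuts the feasible region down to something close to a box (section 2). Because $m\neq0$, the remaining constraints together exert a nearly constant force $nm\mu$ on every variable, and Newton steps preserve this (section 3). The variable $x_k$ therefore crosses the box abruptly when $c_k+nm\mu$ changes sign. The main task is to show that these crossings cannot be made together. This is done for Theorem 1.1 in section 4 and for Theorem 1.2 in section 5. Section 6 makes the comparison with active set methods.

## 2. The feasible region

Theorem 1.1 is trivial unless $\min(p,\beta)\ge n^\varepsilon$, so this is assumed. Put
$$\ell=n^\eta,\qquad T=n^{1/\rho}/\ell,\qquad\nu=1/\beta=\ell T/n.$$
Constants $C$ depend only on $F$ and $\alpha$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le\ell^CY$ for large $n$. The exponent $\eta$ is chosen so small that every power of $\ell$ which occurs is $o(n^{\varepsilon/2})$. In particular $p\le T$.

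Call an entry *large* if it exceeds $T$. Let $E_k$ be the set of rows with a large entry in column $k$, let $E=\bigcup E_k$, and let $I$ be the set of remaining, *ordinary*, rows. Let $m_T$ be the mean of $F$ conditioned on $a\le T$. Then $m_T=m+O(T^{1-\rho})=m+O^*(\nu)$. Define
$$\bar a_{ik}=a_{ik}/T,\qquad g_{ik}=\frac{a_{ik}-m_T}{T\log^2n}.$$
The coupling between columns is measured by the symmetric matrix
$$\Gamma_{kj}=\sum_{i\in E_j}|\bar a_{ik}|+\sum_{i\in E_k}|\bar a_{ij}|\quad(j\ne k),\qquad\Gamma_{kk}=0.$$
The fluctuation of the ordinary rows is measured by
$$\Theta_k=\Big|\sum_ig_{ik}\Big|+\Big(\sum_ig_{ik}^2\Big)^{1/2}+\sum_j\Big|\sum_ig_{ik}g_{ij}\Big|+\sum_{j,l}\Big|\sum_i|g_{ik}|g_{ij}g_{il}\Big|,$$
where $i$ runs over $I$.

**LEMMA 2.1.** *With high probability:*

(i) *the $E_k$ are disjoint and $1\le|E_k|\le\ell^3$;*

(ii) *the row sums and the Frobenius norm of $\Gamma$ are at most $\delta$, where $\delta\lesssim p/\sqrt n$;*

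(iii) *$\|g_i\|_1\le1$ for $i\in I$, and $\sum_{i\in I}|a_{ik}|\le Cn$ for every $k$;*

(iv) *$\sum_k\Theta_k\lesssim p$;*

(v) *every column has an entry with $\bar a_{ik}\ge\ell^{1/2}$.*

PROOF. The expected numbers of entries in a column above $T$ and above $\ell^{1/2}T$ have orders $\ell^\rho$ and $\ell^{\rho/2}$. The expected number of rows with two large entries is $O(p^2\ell^4/n)=o(1)$. With Chernoff's bound this gives (i) and (v).

Now condition on the sets $E_k$. The entries which are not large are independent and satisfy
$$\mathbb E|\bar a|\le C/T,\qquad\mathbb E\bar a^2\le CT^{-\rho}\log n\lesssim1/n.$$
The same bounds hold for $g$, and also $|g|\le1$ and $\mathbb Eg=0$.

A row sum of $\Gamma$ has mean $O^*(p/T)$ and variance $O^*(p/n)$, and $\mathbb E\|\Gamma\|_F^2\lesssim p^2/n$. So (ii) follows from the inequalities of Chebyshev and Markov. By Bernstein's inequality, each bound in (iii) fails with probability at most $\exp(-\log^2n/C)$.

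For (iv), consider the sums over $i$ in $\Theta_k$. Those involving only column $k$ have expected modulus $O^*(1)$. Those with $j=l\ne k$ have expectation $O^*(1/T)$. All the others have mean zero. Among these, $O(p)$ involve two columns and have standard deviation $O^*(n^{-1/2})$, and at most $p^2$ involve three columns and have standard deviation $O^*(n^{-1})$. Hence $\mathbb E\Theta_k\lesssim1$, and Markov's inequality applies. ∎

These properties are assumed from now on. Put $z=Tx$, and for $i\in E_k$ define
$$\theta_i=1/\bar a_{ik},\qquad\zeta_i=\theta_i\Big(1-\sum_{j\ne k}\bar a_{ij}z_j\Big),\qquad d_i=\zeta_i-z_k=\theta_ir_i.$$
Thus row $i$ imposes the upper bound $\zeta_i$ on $z_k$. At a feasible point (ii) and (v) give $\ell^{1/2}\max z_k\le1+\delta\max z_k$. Therefore
$$0\le z_k\le2\ell^{-1/2},\qquad|\zeta_i/\theta_i-1|\le2\delta.\tag{2.1}$$

REMARK 2.1. Call $c_k$ and the $\theta_i$, $i\in E_k$, the *private variables* of column $k$. Properties (i)–(iv) are determined by the sets $E_k$ and the entries which are not large. Given these, all the private variables are independent, and by (1.1) their densities are bounded by $C$.

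## 3. The ordinary constraints

Call a sequence *admissible* if it is as in Theorem 1.1(a), or consists of the corners of a path as in (b), and if $\mu$ starts at $\mu_*$, ends at $\mu_*/2$, and stays between these values. In case (a) the last iterate need only be strictly feasible. Since $\mu$ is affine on segments, shortening the last step or passing to a subpath reduces the theorem to admissible sequences. Note that $\omega=\ell^{1/4}$.

For a Newton step put
$$q=1-\lambda+\lambda\sigma,\qquad\gamma=\lambda\sigma/q,\qquad\kappa=\lambda/q=\gamma+1/q-1,$$
so that $\mu^+=q\mu$ and $0\le\gamma\le1$. Fix one inequality, and let $\xi$ be the relative change in its slack. By (1.2) its component of $y$ becomes
$$y^+=(1-\gamma)y+\gamma+\xi(\gamma-\kappa y)-\xi^2y/q.\tag{3.1}$$
After $j$ steps this gives
$$y^j=\pi_{-1}y^0+\sum_{l=0}^{j-1}\pi_l\{\gamma_l+\xi_l(\gamma_l-\kappa_ly^l)-\xi_l^2y^l/q_l\},\qquad\pi_l=\prod_{l<s<j}(1-\gamma_s).\tag{3.2}$$
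Here $\pi_{-1}+\sum\pi_l\gamma_l=1$. Also $\sum(1/q_l-1)\le1$, since $\prod q_l\ge1/2$. Hence $\sum\pi_l\kappa_l\le2$.

**LEMMA 3.1.** *Along an admissible sequence every product $u_ir_i$, $v_kx_k$ is at most $\omega\mu_*\le\ell/n$, and no multiplier grows by more than a factor $2\omega$ in a step. In case (a), for all $j$ and $k$,*
$$\sum_{l<j}\pi_l(\Delta z_k^l)^2\le28\ell^{-1/2}.\tag{3.3}$$

PROOF. In case (b) all products on the path lie in $[\mu_*/4,3\mu_*/2]$. At the midpoint of a segment the product is at least $u_i^+r_i/4$, so $u_i^+\le24u_i$. The same applies to $v$.

In case (a) the relative changes in a slack and its multiplier both exceed $-1$, and their sum is $\lambda(\sigma/y-1)\le\omega-1$. So each is at most $\omega$. Let $Y=\max(y,\omega)$. Maximizing (3.1) over $\xi$ gives
$$y^+\le(1-\gamma)y+\gamma+\lambda\kappa\frac{(\sigma-y)^2}{4y}\le(1-\gamma)Y+\gamma+\frac{\kappa Y}4\le\frac Yq.$$
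Thus $\mu Y$ does not increase. This bounds the products and shows that $y\le2\omega$.

Since $y^j>0$, equation (3.2) now gives $\sum\pi_l\xi_l^2y^l/q_l\le7\omega$, and so $\sum\pi_l\xi_l^2\le7\omega^2$. Applying this to the inequality $x_k\ge0$ and using (2.1) gives (3.3). ∎

The wide neighbourhood would permit the ordinary multipliers to differ greatly from each other. The next result shows that Newton steps cannot make use of this freedom.

**LEMMA 3.2.** *At each member of an admissible sequence let $\tau=-m_T\sum_{i\in I}u_i$. Then $\tau=-(1+o(1))nm\mu$, and for every $k$*
$$\Big|\sum_{i\in I}a_{ik}u_i+\tau\Big|\le\min(C,\nu\Theta_k).$$

PROOF. For $\chi\in R^I$ consider decompositions into a constant, a linear part and a remainder,
$$\chi_i=\chi_0+g_i^Th+\chi_i',\qquad|\chi_i'|\le g_i^TQg_i+|t_i|,$$
with $Q$ positive semidefinite. Call $\max_kQ_{kk}+\|t\|_2$ the size of the remainder. Let $\|\chi\|_*$ be the least value of $|\chi_0|+\|h\|_\infty+{}$size. Since $\|g_i\|_1\le1$ and $|Q_{jl}|\le\max Q_{kk}$,
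$$\max_i|\chi_i|\le\|\chi\|_*,\qquad\Big|\sum_{i\in I}g_{ik}\chi_i\Big|\le\Theta_k\|\chi\|_*.\tag{3.4}$$

This norm is submultiplicative for componentwise products. Indeed, a remainder times a bounded vector is a remainder. Also, by the arithmetic-geometric mean inequality, the product of two linear parts is a remainder of size at most $\|h\|_\infty\|h'\|_\infty$.

At any feasible point
$$r_i=1-(m_T/T)e^Tz-(\log^2n)\,g_i^Tz.$$
So (2.1) gives $\|r-e\|_*=o(1)$, and the geometric series gives $\|1/r\|_*\le2$.

We claim that $\|y-e\|_*\le1$, with $y$ restricted to $I$. In $\mathcal N_2$ the norm is at most $1/2$, which settles case (b). In case (a) suppose that the claim holds before iterate $j$. Since $\|\xi_l\|_*=o(1)$, the terms $\pi_l\xi_l(\gamma_l-\kappa_ly^l)$ in (3.2) have total norm $o(1)$.

The last terms in (3.2) have the form $\pi_l(\Delta r)^2\psi$, where $\psi=y^l/(q_l(r^l)^2)$ has bounded norm. Write $\Delta r=\phi_0+\phi_1$, with $\phi_0$ constant and $\phi_1$ linear with coefficient vector $h$. By (3.3) and $p\le T$,
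$$\sum_l\pi_l\phi_0^2=o(1),\qquad\max_k\sum_l\pi_lh_k^2=o(1).$$
Now expand
$$(\Delta r)^2\psi=\phi_0^2\psi+2\psi_0\phi_0\phi_1+\{\phi_1^2\psi+2\phi_0\phi_1(\psi-\psi_0)\}$$
and sum with the weights $\pi_l$. The first term contributes $o(1)$ by the triangle inequality. The second is linear and contributes $o(1)$ by the Cauchy–Schwarz inequality in each coordinate. The term in braces has modulus at most $C\phi_1^2+\phi_0^2(\psi-\psi_0)^2$. Since $(\psi-\psi_0)^2$ is a remainder of bounded size, these terms sum to a remainder of size $o(1)$.

All these estimates are uniform in $j$. Hence $\|y^j-e\|_*\le1/2+o(1)$, which proves the claim.

It follows that $\|u\|_*=\mu\|y/r\|_*\le4\mu$. The quantity to be bounded is $\sum_I(a_{ik}-m_T)u_i$. By (3.4) its modulus is at most $4\mu T(\log^2n)\Theta_k\le\nu\Theta_k$, and by Lemma 2.1(iii) it is at most $C$.

Finally, the components of $y$ sum to $n+p$, those outside $I$ contribute $O^*(p)$, and $r_i=1+o(1)$ on $I$. So $\sum_Iu_i=(1+o(1))n\mu$. ∎

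## 4. Separation of the crossings

Put $w_i=Tu_i$ for $i\in E$, and let
$$f_k=v_k-\sum_{i\in E_k}w_i/\theta_i$$
be the net force exerted on $x_k$ by its own bounds. By dual feasibility and section 3, the members of an admissible sequence satisfy
$$\Big|f_k-c_k+\tau-\sum_{i\in E\setminus E_k}\bar a_{ik}w_i\Big|\le\min(C,\nu\Theta_k),\tag{4.1}$$
$$v_kz_k\le\nu,\qquad d_i\ge0,\qquad w_id_i/\theta_i\le\nu\quad(i\in E_k).\tag{4.2}$$
Call column $k$ *critical* at a point if $|f_k|\le\ell^5\nu$ there.

**LEMMA 4.1.** *There is a constant $C_0\ge2$ such that, with high probability, along every admissible sequence all $w_i\le C_0$, and at least $p/10$ columns are each critical at the end of some step.*

PROOF. Let $i\in E_k$. If $r_i\ge1/4$ then $w_i\le4\nu$. Otherwise $z_k\ge\theta_i/2$, so that $v_k\le2\nu/\theta_i$ and
$$w_i\le\theta_i(v_k+|f_k|)\le2\nu+|f_k|.$$
By (4.1), $|f_k|\le C+\delta\max w_i$. Together these bound $w$.

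The same alternatives show that the smaller of $v_k$ and $\sum_{E_k}w_i/\theta_i$ is at most $4\nu A_k$, where $A_k=\sum_{E_k}1/\theta_i$. If $f_k$ changes sign in a step, the smaller of the two becomes the larger. So Lemma 3.1 gives $|f_k|\le8\omega\nu A_k$ after that step.

Since $\mathbb E(1/\theta_i)\le C$, all but $o(p)$ columns have $A_k\le\ell^4$. These are critical after any change of sign. By Lemma 2.1(iv) and (4.1), all but $o(p)$ columns have $f_k=c_k-\tau+o(1)$ throughout. Now $-\tau\operatorname{sgn}m$ moves from $1+o(1)$ to $1/2+o(1)$. So $f_k$ changes sign for all but $o(p)$ of the columns with $-c_k\operatorname{sgn}m\in[0.6,0.9]$, and there are $(0.15+o(1))p$ of these. ∎

It remains to show that few columns can be critical for nearly the same $\tau$. The sum in (4.1) can be much larger than the spacing of the $c_k$, so it cannot be neglected. We remove its dependence on column $k$ by discarding the conditions belonging to that column, and then repeat the process. This leads to a sum over self-avoiding walks, a device familiar from the study of correlation decay [12].

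Condition as in Remark 2.1, so that only the private variables are random. Put
$$K=\min(p,\beta),\qquad s_k=1/K+\nu\Theta_k,\qquad s=\sum_ks_k.$$
Then $s_k\ge\nu$ and $1\le s\lesssim p/K$.

Fix a number $\tau_0$. For a set $U$ of columns, let $S(U)$ consist of all $(z,v,w)$ with $z\in[0,2]^p$, $v\ge0$ and $w\in[0,C_0]^E$ which, for each $k\notin U$, satisfy (4.2) and
$$\Big|f_k-c_k+\tau_0-\sum_{i\in E\setminus E_k}\bar a_{ik}w_i\Big|\le s_k.$$
A member of an admissible sequence with $|\tau-\tau_0|\le1/K$ gives a point of $S(\emptyset)$.

Let $D_k(U)=C_0$ if $k\in U$, or if column $k$ is critical somewhere in $S(U)$. Otherwise let $D_k(U)$ be the largest variation over $S(U)$ of any of the coordinates $z_k$ and $w_i$, $i\in E_k$, taken as zero if $S(U)$ is empty. Put $Y(U)=\sum_kD_k(U)$. These quantities increase with $U$ and do not depend on the private variables of the columns in $U$. They are semialgebraic in the private variables, and so measurable.

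**LEMMA 4.2.** *There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that, for $k\notin U$ and $U'=U\cup\{k\}$,*
$$\mathbb E_kD_k(U)\le\Lambda R,\qquad R=s_k+\sum_j\Gamma_{kj}D_j(U'),$$
*where $\mathbb E_k$ averages over the private variables of column $k$.*

PROOF. We may suppose that $S(U')$ is not empty. Each of the sums
$$\sum_{i\in E\setminus E_k}\bar a_{ik}w_i,\qquad\sum_{j\ne k}\bar a_{ij}z_j\quad(i\in E_k)$$
varies by at most $R-s_k$ over $S(U')$. Replacing each by its infimum there gives numbers $\hat f$ and $\hat\zeta_i$ such that
$$|f_k-\hat f|\le R,\qquad|\zeta_i-\hat\zeta_i|\le R\qquad\text{on }S(U).$$
The numbers $\hat f-c_k$ and $\hat\zeta_i/\theta_i\ge1/2$ do not depend on the private variables of column $k$.

Let $G$ be the least distance between two of the numbers $0$ and $\hat\zeta_i$, $i\in E_k$. Put
$$H=\min(1,|\hat f|)\min(1,G),\qquad R'=R+\ell^5\nu.$$
Under $\mathbb E_k$ the variables $\hat f$ and $G$ are independent, with $P(|\hat f|\le t)\le t$ and $P(G\le t)\le C\ell^6t$. Therefore
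$$P(H\le t)\le C\ell^6t\,(1+\log(1/t)),\qquad0<t\le1.\tag{4.3}$$

Suppose that $H\ge8R'$. Then column $k$ is nowhere critical in $S(U)$, and there are two cases.

(a) $\hat f>0$. Here $v_k\ge\hat f/2$, so $z_k\le2\nu/\hat f\le G/4$. Then every $d_i\ge G/2$, and $w_i\le2\nu/G$.

(b) $\hat f<0$. Let $i_0$ give the smallest $\hat\zeta_i$, and hence the smallest $d_i$. Since $\sum w_i/\theta_i\ge|\hat f|/2$, summing (4.2) gives $d_{i_0}\le2\ell^3\nu/|\hat f|\le G/4$. Then $z_k$ and the other $d_i$ are at least $G/2$. So $v_k$ and the other $w_i/\theta_i$ are at most $2\nu/G$. It follows that $z_k$ and $w_{i_0}$ lie within $R+C\ell^3\nu/H$ of $\hat\zeta_{i_0}$ and $\theta_{i_0}|\hat f|$ respectively.

Thus $D_k(U)\le C\min(1,R'/H)$, and this also holds when $H<8R'$. Since $R'\ge1/n$, integrating (4.3) gives $\mathbb E_kD_k(U)\le C\ell^6R'\log^2n\lesssim R$. ∎

**LEMMA 4.3.** $\mathbb E\,Y(\emptyset)^2\lesssim(p/K)^2$.

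PROOF. Let $\Phi(U)$ be either $1$ or $Y(U)$. Since $\Phi(U)\le\Phi(U')$, and $\Phi(U')$ does not depend on the private variables of column $k$, Lemma 4.2 gives
$$\mathbb E[D_k(U)\Phi(U)]\le\Lambda s_k\mathbb E\Phi(U')+\Lambda\sum_j\Gamma_{kj}\mathbb E[D_j(U')\Phi(U')],\qquad k\notin U.$$
If $j\in U'$ substitute $D_j(U')=C_0$. Otherwise apply the inequality again, and continue in this way. Each self-avoiding walk $k_0,\dots,k_l$ outside $U$ then contributes
$$\Lambda^{l+1}\Gamma_{k_0k_1}\cdots\Gamma_{k_{l-1}k_l}\Big(s_{k_l}+C_0\sum_{j\in V}\Gamma_{k_lj}\Big)\mathbb E\Phi(V),\qquad V=U\cup\{k_0,\dots,k_l\}.$$

Sum over all walks of length $l$, leaving aside the factors $\Lambda^{l+1}$ and $\mathbb E\Phi(V)$. The terms in $s_{k_l}$ give at most $\delta^ls$. Those with $j\in U$ give at most $C_0|U|\delta^{l+1}$. Those with $j=k_a$, $a<l$, give at most
$$C_0\delta^a\operatorname{tr}\Gamma^{l+1-a}\le C_0\delta^{l+1},$$
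because $\operatorname{tr}\Gamma^t\le\|\Gamma\|_F^t$ for $t\ge2$. As $\Lambda\delta\le1/2$,
$$\mathbb E[Y(U)\Phi(U)]\le C_0|U|\,\mathbb E\Phi(U)+\sum_{l\ge0}2^{-l}\{\Lambda s+C_0(|U|+l)\}\max_{|V|\le|U|+l+1}\mathbb E\Phi(V).$$
Taking $\Phi=1$ gives $\mathbb EY(U)\le C(|U|+\Lambda s)$. Taking $\Phi=Y$ and $U=\emptyset$ then gives $\mathbb EY(\emptyset)^2\le C(\Lambda s)^2$. ∎

PROOF OF THEOREM 1.1. Let $\tau_0$ run over a grid of spacing $1/K$ in $[-2,2]$, and write $Y_{\tau_0}$ for the corresponding $Y(\emptyset)$. By Lemma 4.3 and Markov's inequality, with high probability
$$\sum_{\tau_0}Y_{\tau_0}^2\lesssim p^2/K.$$
Take an admissible sequence with $N'$ steps, and assign to the end of each step the grid point nearest to its value of $\tau$. At most $Y_{\tau_0}$ columns in all are critical at the iterates assigned to $\tau_0$. By Lemma 4.1 and the Cauchy–Schwarz inequality,
$$(p/10)^2\le N'\sum_{\tau_0}Y_{\tau_0}^2\lesssim N'p^2/K.$$
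Hence $N'\ge\ell^{-C}K\ge n^{-\varepsilon}K$. ∎

## 5. Newton's method with a line search

This section proves Theorem 1.2. The iterates need not lie in any neighbourhood of the central path, so the variables must be followed individually. We may take $\varepsilon$ small. As $\rho<5/4$, we have $T\ge p^4$ and $\delta\lesssim p^{-3/2}$, while $\nu$ has order $1/p$.

Let $i(k)$ be the row containing the largest entry of column $k$. Let $G_k$ be the least distance between two of the numbers $0$ and $\theta_i$, $i\in E_k$. As before $P(G_k\le t)\le C\ell^6t$, so with high probability every $G_k\ge1/(p\ell^7)$. By (2.1), at every feasible point
$$z_k+d_{i(k)}\ge G_k/2,\qquad d_i\ge G_k/2\quad(i\in E_k,\ i\ne i(k)),\qquad r_i=1+o(1)\quad(i\in I).\tag{5.1}$$
Call $z_k$ and the $d_i$, $i\in E_k$, the *local slacks* of column $k$. They lie in $[0,2]$, and at most one of them is below $G_k/4$.

Call column $k$ *regular* if $G_k\ge\ell^{-7}$, $\Theta_k\lesssim1$, and
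$$\sum_j\Gamma_{kj}(1+\nu G_j^{-2})\lesssim\nu^3,\qquad\frac1n\sum_{i\in I}|a_{ik}|\sum_{j\ne k}|\bar a_{ij}|\lesssim\nu^3.\tag{5.2}$$
Given the sets $E_j$, the matrix $\Gamma$ is independent of the $G_j$. Also $\nu G_j^{-2}$, restricted to $G_j\ge1/(p\ell^7)$, has mean $O^*(1)$. With this restriction both sums in (5.2) have mean $O^*(p/T)$. So with high probability all but $o(p)$ columns are regular. Regularity does not involve $c$. Hence, with high probability, every subinterval of $[-1,1]$ of length $\ell/p$ contains $c_k$ for some regular $k$. The rest of the argument is deterministic.

**(i) The Newton equation.** Both objective functions have the form $c^Tx-\mu\sum W_j\log r_j$. Consider a feasible Newton step $\Delta x$ of length $\lambda$. To a local slack $d$ with weight $W$ attach the force
$$\varphi=\mu TW(\lambda/d-\Delta d/d^2).$$
Let $\varphi_{0k}$ be the force of $z_k$. Component $k$ of the Newton equation is
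$$\varphi_{0k}-\sum_{i\in E_k}\varphi_i=\lambda c_k+\sum_{i\in E\setminus E_k}\bar a_{ik}\theta_i\varphi_i+\mu\sum_{i\in I}W_ia_{ik}\Big(\frac\lambda{r_i}-\frac{\Delta r_i}{r_i^2}\Big).\tag{5.3}$$

Suppose that the local weights are $O^*(1)$ and the ordinary weights are at most 1. Then the last term is $O(1+\lambda)$. In column $j$ all the forces except possibly one satisfy
$$|\varphi|\lesssim(1+\lambda)(1+\nu G_j^{-2}).\tag{5.4}$$
By (5.3) the remaining force satisfies this with $\delta\max|\varphi|$ added. Taking the maximum gives $\max|\varphi|\lesssim(1+\lambda)p$. Since $\delta p\le1$, (5.4) holds for every force. So for regular $k$ the middle term on the right of (5.3) is $O^*((1+\lambda)\nu^3)$.

If all weights are 1 and $k$ is regular, the last term of (5.3) is
$$\lambda nm\mu+O^*(\nu\lambda+\nu|\Delta z_k|+\nu^3).\tag{5.5}$$
The part in $\lambda$ follows from (3.4) with $\chi=1/r$, together with $m_T=m+O^*(\nu)$ and $\sum_I1/r_i=n(1+O(p/T))$. The part in $\Delta r$ follows from (5.2) and $\sum_I\bar a_{ik}^2\lesssim1+\Theta_k$.

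**(ii) The starting point.** The point $x^1$ satisfies (5.3) with unit weights, $\mu=\mu_1$, $\lambda=1$ and $\Delta x=0$. Its forces $\varphi^1=\mu_1T/d$ are positive. The argument for (5.4), with $\nu/G_j\lesssim1$ in place of $\nu G_j^{-2}$, shows that they are all $O^*(1)$.

Define the *home slack* of column $k$ to be $z_k$ if $m>0$, and $d_{i(k)}$ if $m<0$. Put
$$b=\mu_1/\mu_*,\qquad f=b+c_k\operatorname{sgn}m,\qquad\nu_1=\ell^{C_1}\nu.$$
The constant $C_1$ is chosen large compared with the implied exponents in (5.2)–(5.9), none of which depends on it.

Consider a regular column with $\nu_1/C\le f\le(1-\alpha)b/2$. By (5.3) and (5.5),
$$\operatorname{sgn}m\,\Big(\varphi^1_{0k}-\sum_{E_k}\varphi_i^1\Big)=f+O^*(\nu).$$
The home force is the largest of the at most $\ell^3$ positive terms on the left. So the home slack is at most $\ell^{-8}$. By (5.1) the other local forces are $O^*(\nu)$, and therefore the home force is $f+O^*(\nu)$.

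In $M^2$ the weight of a local slack is $\varphi^1(1+O(\sum_j\Gamma_{kj}))$. The weight of an ordinary row satisfies
$$W_i\lesssim\nu\sum_j|\bar a_{ij}|\lesssim\nu.$$
So the supposition in (i) holds. For a regular column these bounds and (5.2) make the last term of (5.3) equal to $O^*(\nu^2\lambda+\nu^2|\Delta z_k|+\nu^3)$.

**(iii) A scalar recurrence.** Define
$$\hat W=1,\quad P=(1-\alpha)b-f\quad\text{for }B;\qquad\hat W=f,\quad P=b-f\quad\text{for }M^2.$$
In both cases $\alpha(1-\alpha)/2\le P\le1$. The home weight is $W=\hat W+O^*(\nu)$, and the other local weights are $O^*(\hat W)$.

Let $d$ be the home slack, and put $\xi=\Delta d/d$ and $t=\mu_2TW/(dP)$. Then $t^+=t/(1+\xi)$, and at $x^1$
$$t=\hat t+O^*(\nu\hat W),\qquad\hat t=\alpha\hat Wf/P\le\hat W.\tag{5.6}$$

Suppose that $t\ge\nu_1\hat W/2$ before a step. Then $d\le\ell^{-8}$, so the other local slacks are at least $\ell^{-7}/4$. By (5.2) they change by $\pm\Delta d+O^*(\nu^3)$. Equation (5.3) therefore reduces to
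$$t(\xi-\lambda)=\lambda+O^*(\nu\lambda+\nu\hat W|\Delta d|+\nu^3).$$
Since $\nu\hat W|\Delta d|\lesssim(\nu\hat W/t)^2\,t|\xi|$, this gives
$$\xi=\hat\xi\,\{1+O^*(\nu+(\nu\hat W/t)^2)\}+O^*(\nu^3/t),\qquad\hat\xi=\lambda(1+t)/t.\tag{5.7}$$
In particular $1+\xi\ge(1+\hat\xi)/2$.

There are two consequences. First, feasibility requires $d(1+\xi)\le2$, so
$$\lambda\le4t/d\lesssim t^2/(\nu\hat W).\tag{5.8}$$
Second, let
$$\Psi_\lambda(t)=\frac t{1+\hat\xi}=\frac{t^2}{(1+\lambda)t+\lambda}.$$
Then
$$|t^+-\Psi_\lambda(t)|\lesssim\{\nu+(\nu\hat W/t)^2\}(t-\Psi_\lambda(t))+\nu^3.\tag{5.9}$$
Direct calculation gives $\Psi_\lambda(0)=0$ and $0\le\Psi_\lambda'\le1$. Also
$$t-\Psi_\lambda(t)=\frac{\lambda t(1+t)}{(1+\lambda)t+\lambda}.$$
This is at most $\lambda(1+t)$, and it changes by a bounded factor when $t$ changes by a factor of at most 2.

**(iv) Some column always blocks the step.** List the regular columns with $0<f\le(1-\alpha)b/2$ in order of increasing $f$. Give each a *model value*, initially $\hat t$, and apply $\Psi_\lambda$ to it at each step.

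Consecutive values of $f$ differ by at most $2\ell/p$, and $d\hat t/df=O(\hat W)$. So initially each model value exceeds its predecessor, or zero in the case of the first, by at most $\nu_1\hat W$. This persists because $0\le\Psi_\lambda'\le1$. The last model value starts above a constant $t_0>0$ and falls by at most $2\lambda$ in a step.

Suppose that at most $p$ steps have been taken, with total length at most $t_0/4$. Choose the first column in the list whose model value is at least $\nu_1\hat W$. Since $\hat W$ does not decrease along the list, this value is at most $2\nu_1\hat W$. The earlier model values $\hat t_l$ of this column were all at least $\nu_1\hat W$. In particular $f\ge\nu_1/C$, so (ii) and (iii) apply.

We show by induction on the steps that the true value of $t$ in this column has stayed within $\nu_1\hat W/2$ of its model value. As long as this holds, (5.9) applies and the two values agree within a factor 2. Since $\Psi_\lambda$ does not magnify errors, (5.6) and (5.9) bound the accumulated error by
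$$O^*\Big(\nu\hat W+\nu\sum_l(\hat t_l-\hat t_{l+1})+(\nu\hat W)^2\sum_l\Big(\frac1{\hat t_{l+1}}-\frac1{\hat t_l}\Big)+p\nu^3\Big).$$
The sums telescope and $\hat W\ge\nu$, so this is $O^*(\nu\hat W)$. By the choice of $C_1$ it is less than $\nu_1\hat W/2$, which completes the induction.

Hence $\nu_1\hat W/2\le t\le3\nu_1\hat W$ at the current iterate. By (5.8) the next step has
$$\lambda\lesssim\nu_1^2/\nu\lesssim1/p.$$
For small $\eta$ this is $o(n^\varepsilon/p)$. The total length therefore stays below $t_0/4$ for the first $n^{-\varepsilon}p$ steps, and Theorem 1.2 follows. ∎

## 6. Comparison with active set methods

**THEOREM 6.1.** *Under the assumptions of Theorem 1.2, with high probability the simplex method solves LP in at most $p$ pivots, from any vertex and with any improving pivot rule.*

PROOF. By (5.1) the only constraints that can be active are $z_k\ge0$ and $d_{i(k)}\ge0$, and the two belonging to one column are never active together. So each vertex has exactly one active constraint from each pair, and a pivot changes one pair, say the $k$th.

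For $j\ne k$ the active constraint of column $j$ gives $|\Delta z_j|\le\sum_l\Gamma_{jl}|\Delta z_l|$. Summing gives
$$\sum_{j\ne k}|\Delta z_j|\le2\delta|\Delta z_k|.$$
With high probability every $|c_k|\ge1/(p\ell)>2\delta$. Then $c^T\Delta z$ has the sign of $c_k\Delta z_k$, so each pair can change at most once. ∎

In the cost model of [10], a Newton step costs $np^2$ operations and an active set update costs $O(np)$. On these problems the whole simplex calculation costs as much as a bounded number of Newton steps. By Theorem 1.2, one minimization in either barrier algorithm takes $p^{1-o(1)}$ such steps. The break-even point sought in [10] is therefore missed by a factor of at least $p^{1-o(1)}$. This applies to the coefficient law used there, with $n$ about $p^6$.

REMARK 6.1. The results are asymptotic and require $n$ to be much larger than $p$. The model LP shares its coefficient law with the experiments of [10], but it is not their problem generator. Nothing is claimed for laws of mean zero or for the exponential barrier. Nor do the bounds cover methods which start well below $\mu_*$, remove redundant constraints, or use higher order corrections outside $\mathcal N_2$.
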